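# Matching an $n$-Sample Two-Sample Test Under the Window-Average Null Takes $\Theta(n^{3/2})$ Source–Target Pairs in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A sliding-window detector of covariate shift compares $w$ source examples with $w$ recent target examples. Jang et al. (2022) require it to control false positives whenever the *average* of the $w$ target distributions equals the source distribution. Ordinary two-sample tests need not do so, since the target examples are no longer identically distributed. We determine the worst-case cost of this requirement up to a constant factor.

Given any test on $n$ source and $n$ target examples, we construct a detector with window size $O(n^{3/2})$. Under the window-average null, its false positive rate is at most the i.i.d. level of the test plus $\epsilon$. Against every shift that is constant over the window, it loses at most $\epsilon$ in power. The constant depends only on $\epsilon$, and the detector is not computationally efficient. Conversely, we give a test, based on the accuracy of an online classifier, that no valid detector can match with $o(n^{3/2})$ source–target pairs.

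## 1. Introduction

The inputs to a deployed model rarely follow a single distribution. A camera sees different scenes by day and by night, even when a whole day of images looks like the training set. Jang et al. (2022) build this into their formulation of shift detection. The detector sees $w$ examples from a source distribution $S$, and one example from each of $T_1,\dots,T_w$. It should stay silent whenever $\frac1w\sum_iT_i=S$. We call this hypothesis the *window-average null*.

Their algorithm evaluates an online classifier on each example before training on it, and compares its accuracy with a binomial cutoff. This does not control false positives under the window-average null, because the classifier can learn the variation within the window (Appendix B.1). We ask how well *any* detector with the intended guarantee can perform.

Our benchmark is an arbitrary two-sample test that uses $n$ examples from each distribution and is valid for i.i.d. data. A simple way to make it valid under the window-average null is to run it on a random subsample of the window. The subsample is within total variation distance $n(n-1)/(2w)$ of an i.i.d. sample (Freedman, 1977), so $w=O(n^2)$ suffices. One might hope that a better design achieves $w=O(n)$. We show that the truth lies strictly between.

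**Contributions.** We give an algorithm that makes any $n$-sample test valid under the window-average null with $w=O(n^{3/2})$, on any measurable space (Section 3 and Theorem 4.5). We prove that $w=\Omega(n^{3/2})$ is necessary in the worst case (Theorem 4.6 and Section 5). The test in the lower bound uses the test-then-train statistic of Jang et al. with a different cutoff. Thus, no recalibration or redesign can give all such tests the window-average guarantee at a constant-factor cost.

**Scope.** As in the original formulation, a detector is a function of $w$ source and $w$ target examples, and its guarantee holds per window. We measure power against *stationary* shifts, where $T_1=\dots=T_w$. Some such restriction is necessary (Appendix B.2). Errors are matched up to a fixed additive constant. Our algorithm takes exponential time, whereas the lower bound holds regardless of computation.

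## 2. Related Work

**Classifier tests.** Classifier accuracy is a standard two-sample statistic (Lopez-Paz & Oquab, 2017; Kim et al., 2021). Jang et al. (2022) compute it online, and we take our problem from them.

**Non-identical samples.** Hoeffding (1956) showed that heterogeneous Bernoulli trials are less dispersed than i.i.d. trials with the same average. Our algorithm detects a high-dimensional version of this effect. Gaigall (2016) gives asymptotic Kolmogorov–Smirnov and Cramér–von Mises tests for an average distribution. Ming et al. (2026) combine e-values whose means are constrained only on average.

The closest work is by Garg et al. (2023), who test properties of the average of non-identical distributions. With one example per distribution, they show that sublinear uniformity testing is impossible. With two or three, they obtain sublinear uniformity and closeness tests. Their lower bound uses a heterogeneous alternative, and their upper bounds concern particular problems. We use one example per distribution, stationary alternatives, and arbitrary tests. In this setting, we know of no earlier general bound below $n^2$ and no superlinear lower bound.

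**Techniques.** Our final statistic is a split kernel statistic (Gretton et al., 2012; Shekhar et al., 2022) with ridge regularization, as in Hagrass et al. (2022). We use its *lower* tail. The exchangeability argument for the hat matrix is familiar from leverage score sampling (Cohen et al., 2015). Limiting adaptivity by selecting from a short list follows Dwork et al. (2015). Hiding a statistic behind a few heavy points recalls the lower bounds for closeness testing (Batu et al., 2013).

## 3. Detection Under the Window-Average Null

### 3.1. Problem Formulation

Let $\mathcal X$ be a measurable space. An *$n$-sample test* is a measurable map $\phi:\mathcal X^n\times\mathcal X^n\to[0,1]$. We write $\mathrm{rej}_\phi(S,T)$ for its expectation under $S^n\times T^n$.

A *$w$-window detector* $\hat f$ is a randomized $\{0,1\}$-valued function of $w$ examples from $S$ and of $x_i'\sim T_i$ for $i\in[w]$. All examples are independent, and the distributions are unknown. *The null* always means $\frac1w\sum_iT_i=S$. The detector has *level $\alpha$* if $\mathbb P[\hat f=1]\le\alpha$ under every such null.

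Under the null, a source example can be generated by drawing a uniform *label* $i\in[w]$ and then sampling from $T_i$. Labels appear only in the analysis.

A *kernel* is a bounded symmetric measurable function $K$ on $\mathcal X^2$. For signed measures, let $K(\mu,\nu)=\iint K\,d\mu\,d\nu$. Powers of kernels are pointwise. Define
$$\|K\|^2=K^2(S,S),\qquad \tau(K)=\frac1w\sum_iK(T_i,T_i).$$
Thus, $\tau(K)$ is the mean of $K$ on two examples with the same label.

### 3.2. Algorithm Overview

We run $\phi$ on a random subsample of the window, and *veto* its alarm if we find evidence that the window is not i.i.d. The veto must be rare under every stationary shift. It must also be likely under every null that biases $\phi$.

The evidence is a positive semidefinite (PSD) kernel statistic. For i.i.d. data, its mean is nonnegative. Under the null, the deviations $T_i-S$ sum to zero, so its mean is nonpositive. We need a kernel that makes this mean detectably negative.

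A hybrid argument shows that if $\phi$ is biased, then one of its second differences recognizes pairs with the same label. We turn this second difference into a PSD kernel by ridge regression. The main difficulty is that the second difference depends on a background sample. Taking the background from the window would disturb the null on the remaining examples. We therefore generate $e^{\sqrt n}$ candidates from the source alone, and use the window only to select one.

### 3.3. Algorithm Details

Fix $\epsilon\in(0,1)$ and set
$$L=4n,\quad m=\lfloor w/10\rfloor,\quad q=\frac{w}{n^2},\quad q_0=\frac{\epsilon q}{1000},\quad \eta=\frac{\epsilon}{20},\quad \theta=\frac{\eta}{32},\quad \Lambda=\frac{w}{n^{3/2}}.$$
The constants $c_0,C_1,\dots,C_4$ depend only on $\epsilon$ and are fixed in the proofs. We then choose $\Lambda_0\ge640$ large, and finally $n_0$ large. We assume $\Lambda\in[\Lambda_0,3\Lambda_0]$ and $n\ge n_0$, and remove this assumption by padding in Appendix A.6. Terms $o(1)$ vanish as $n\to\infty$, uniformly over tests and distributions.

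Each use of the source takes fresh examples. Let $\psi_0$ be $\phi$ with its source argument fixed to the first $n$ of them.

For $i\in[w]$, draw $\chi_i\sim\mathrm{Bernoulli}(1/10)$ and set $d_i=\chi_i(\delta_{x_i'}-\delta_{x_i})$. Here $x_i$ is a source example, drawn only if $\chi_i=1$. Put each index in $I$ independently with probability $\theta$, and let $J=[w]\setminus I$.

For an index set $J'$ and $\gamma\le1/2$, assign each index of $J'$ independently to $B$, to $B'$, or to neither, with probabilities $\gamma,\gamma,1-2\gamma$. Define
$$U_\gamma(K;J')=\sum_{i\in B,\;j\in B'}K(d_i,d_j).$$

> **Algorithm 1** Two-Sample Test with a Veto
>
> **Input:** test $\phi$, tolerance $\epsilon$, source and target windows
> Generate and trim candidate kernels using the source ▷ Steps 1–2
> Select a kernel $K$ using $(d_i)_{i\in I}$ ▷ Step 3
> Construct a PSD kernel $M$ from $K$ using the source ▷ Step 4
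> Decide whether to veto using $(d_i)_{i\in J}$ ▷ Step 5
> **If** there is a veto, return $0$
> **Else** return $1$ with probability $\psi_0$(a uniformly random ordered $n$-subsample of the window)

**Step 1. Candidate kernels.** For a finite list $z$, let $\psi(z)$ be the average of $\psi_0$ over ordered $n$-tuples of distinct positions, or $0$ if $|z|<n$. Let $\tilde\psi(z)$ be the mean of $\psi$ on the sublist that keeps each entry independently with probability $1/2$. For a background list $Z$, define
$$D_Z(y,y')=\tilde\psi(Z,y,y')-\tilde\psi(Z,y)-\tilde\psi(Z,y')+\tilde\psi(Z).$$
We have $|D_Z|\le1$; see Appendix A.2.

Take $\lfloor m/(3L)\rfloor$ pools of source examples, each with a *head* of size $2L$ and a *tail* of size $L$. For each pool and each $k\in\{2,\dots,L\}$, repeat the following $\lceil e^{\sqrt n/2}\rceil$ times. Form $Z$ from a uniformly random ordered $(k-2)$-tuple of distinct head positions, followed by the first $L-k$ tail examples. Add $|D_Z|/a$ to the list for every $a\in[n]$. The list has at most $e^{\sqrt n}$ kernels.

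**Step 2. Trimming.** Take source examples $z_1,\dots,z_m$. For a candidate $K$, call $x$ *kept* if $\sum_tK(x,z_t)^2\le C_1$. Let $K'$ equal $K$ when both arguments are kept, and $0$ otherwise.

Next, take $\lfloor m/(2n)\rfloor$ blocks, each consisting of two source samples of size $n$. The *energy* of a block is the sum of $K'^2$ over its $n^2$ cross pairs. Retain $K'$ if the average energy is at most $C_2$.

**Step 3. Selection.** Let $\gamma_1=C_3n/w$. For each retained kernel $K$, define
$$\hat\tau(K)=-\frac{100}{\theta^2\gamma_1^2w}\,U_{\gamma_1}(K;I),\qquad v(K)=\mathbb P_{B,B'}\big[\hat\tau(K)\ge3q_0/8\big].$$
Select the first kernel with $v(K)\ge1/2$. If there is none, do not veto.

**Step 4. PSD kernel.** Let $K$ be the selected kernel. Take new source examples $\zeta_1,\dots,\zeta_m$ and $z_1,\dots,z_m$. Define
$$\Phi(y)=(K(\zeta_j,y))_{j\le m},\qquad \Sigma=\mathrm{Id}+\sum_t\Phi(z_t)\Phi(z_t)^\top,$$
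$$g(y,y')=\Phi(y)^\top\Sigma^{-1}\Phi(y'),\qquad \ell(y)=1+g(y,y),\qquad M(y,y')=\frac{g(y,y')}{\ell(y)\ell(y')-g(y,y')^2}.$$

**Step 5. Veto.** Let $\Gamma_0=c_0wq^2$, $b=5C_2w^2/(\eta n^2)$, and $\gamma_2=\eta/(6\log(2/\eta))$. Veto if
$$\hat{\mathcal E}:=\sum_{i\ne j\in J}M(d_i,d_j)^2\le b\qquad\text{and}\qquad U_{\gamma_2}(M;J)\le-\gamma_2^2\Gamma_0/2.$$

The algorithm uses at most $n+5m+\sum_i\chi_i$ source examples. If this exceeds $w$, it returns $0$. This event has probability $o(1)$, and we ignore it until Appendix A.6.

## 4. Theoretical Guarantees

In the four lemmas below, we condition on $\psi_0$. Let $\Delta$ be the mean of $\psi_0$ on a random ordered $n$-subsample of the window, minus its mean under $S^n$. Under the null, $u_i=\mathbb Ed_i=(T_i-S)/10$ satisfies $\sum_iu_i=0$.

Call a kernel $K$ with values in $[0,1]$ *promising* if it has three properties:

1. $\tau(K)\ge q_0$.
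2. $(\sup K)\,\|K\|^2\le8/n^2$.
3. $K^2(S',S')\le4/n^2$ for some measure $0\le S'\le S$ of mass at least $1-4n/w$.

Our first result says that a biased test yields such a kernel (see Appendix A.2 for a proof).

**Lemma 4.1.** *Under the null, if $\Delta>\epsilon$, then the list contains a promising kernel with probability at least $1-\eta$.*

The algorithm then finds a kernel that is nearly as useful (see Appendix A.3).

**Lemma 4.2.** *Under the null, condition on a list that contains a promising kernel. With probability at least $1-2\eta-o(1)$, Step 3 selects a kernel $K$ satisfying*
$$\tau(K)\ge q_0/4,\qquad \|K\|^2\le5C_2/n^2.\tag{1}$$

Step 4 roughly squares the signal without increasing the noise. Write $\Gamma=\sum_iM(u_i,u_i)$ (see Appendix A.4).

**Lemma 4.3.** *Fix a kernel $K$ with values in $[0,1]$. Then $M$ is PSD and $|M|\le1/2$. Under the null, the following hold over the randomness of Step 4.*

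*(a) $\mathbb E\|M\|^2\le\|K\|^2$.*

*(b) $\mathbb E\,M(\sum_i\beta_iu_i,\sum_i\beta_iu_i)\le|\beta|^2/2$ for all $\beta\in\mathbb R^w$.*

*(c) If (1) holds, then $\Gamma\ge\Gamma_0$ with probability at least $1-2\eta-o(1)$.*

The signal $\Gamma_0$ has order $w^3/n^4$, and the noise $\sqrt b$ has order $w/n$. They cross at $w=n^{3/2}$, which gives the two properties of the veto (see Appendix A.5).

**Lemma 4.4.** *(a) Under the null, if $\Delta>\epsilon$, the algorithm vetoes with probability at least $1-10\eta$. (b) If $T_1=\dots=T_w$, it vetoes with probability at most $2\eta$.*

Together, these results give our upper bound (see Appendix A.6).

**Theorem 4.5** (Upper bound on window size). *For every $\epsilon\in(0,1)$, there is a constant $C$ with the following property. For every measurable space $\mathcal X$, every $n$-sample test $\phi$, and every $w\ge Cn^{3/2}$, there is a $w$-window detector $\hat f$ such that*
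$$\mathbb P[\hat f=1]\le\mathrm{rej}_\phi(S,S)+\epsilon\qquad\text{whenever }\tfrac1w\textstyle\sum_iT_i=S,$$
$$\mathbb P[\hat f=1]\ge\mathrm{rej}_\phi(S,T)-\epsilon\qquad\text{whenever }T_1=\dots=T_w=T.$$

The exponent cannot be lowered (see Section 5 and Appendix A.9).

**Theorem 4.6** (Lower bound on window size). *For every $\epsilon\in(0,1)$, there is $c>0$ such that the following holds for all sufficiently large $n$. There are a finite set $\mathcal X$ and an $n$-sample test $\phi$ with $\mathrm{rej}_\phi(S,S)\le\epsilon$ for all $S$. For every $w\le cn^{3/2}$ and every $w$-window detector $\hat f$ of level $\alpha$, some stationary shift $(S,T)$ satisfies*
$$\mathrm{rej}_\phi(S,T)\ge1-\epsilon\qquad\text{and}\qquad\mathbb P[\hat f=1]\le\alpha+\epsilon.$$

## 5. A Hard Instance

### 5.1. Setup

Let $\lambda$ be a large integer, let $w_0=\lfloor cn^{3/2}\rfloor$, and suppose $w\in[w_0,2w_0]$. In this section and its proofs, $q=\lambda w/n^2$ and $p=q/w$.

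**Population.** We construct a random graph with $n^4$ vertices for each label in $\{0,1,\dots,w\}$. Its edge set is the union of two independently generated sets.

- *Label edges.* Two vertices with the same nonzero label are joined with probability $q$. A vertex with label $0$ and a vertex with a nonzero label are joined with probability $p$.
- *Hub edges.* Each vertex is a hub with probability $q$. A hub sends an edge to each other vertex with probability $1/w$.

All these choices are independent.

**Covariates.** Let $V=(2w_0+1)n^4$ and $\mathcal X=[V]\times\{0,1\}^V$. Call $(u,\sigma)$ and $(u',\sigma')$ *adjacent* if $u\ne u'$ and $\sigma_{u'}\ne\sigma'_u$.

Give the vertices uniformly random distinct identifiers in $[V]$, and treat unused identifiers as isolated vertices. For each pair $u\ne u'$, draw bits $R_{uu'},R_{u'u}$ uniformly, subject to their XOR being the edge indicator. Set $R_{uu}=0$, and encode vertex $u$ as $(u,R_{u\cdot})$. The encodings of distinct vertices can be simulated from their induced subgraph alone.

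**Scenarios.** Let $T_i$ be uniform on the encoded vertices with label $i$, and let $S=\frac1w\sum_{i=1}^wT_i$. The *null scenario* has targets $T_1,\dots,T_w$. The *shift scenario* has all targets equal to $T_0$.

**Source-target classifier.** Let $\hat g_t(z)=0$ ("source") if $z$ is adjacent to one of $x_1',\dots,x_{t-1}'$, and $\hat g_t(z)=1$ otherwise. Set $\xi_t=\hat g_t(x_t')-\hat g_t(x_t)$, so that the classifier makes $1+\xi_t$ correct predictions at step $t$. The test $\phi$ rejects if
$$\sum_{t\le n}\xi_t\ge\lambda/4\qquad\text{and}\qquad\sum_{t\le n}\xi_t^2\le3\lambda.$$

### 5.2. Results

The online classifier detects the shift in $n$ steps (see Appendix A.7).

**Lemma 5.1.** *We have $\mathrm{rej}_\phi(S,S)\le48/\lambda$ for every distribution $S$ on $\mathcal X$. Averaged over the population, $\mathrm{rej}_\phi(S,T_0)\ge1-O(1/\lambda)-o(1)$.*

However, the whole window does not separate the two scenarios (see Appendix A.8).

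**Lemma 5.2.** *Averaged over the population, the laws of the $2w$ examples in the two scenarios are within total variation distance*
$$5q^3w+\big(e^{120q^3w}-1\big)^{1/2}+o(1).$$

**Discussion.** In both scenarios, there are no label edges between target examples. The scenarios differ in paths of length two. In the null scenario, a source vertex has at most one label edge to the targets, while in the shift scenario about $q^2w/2$ source vertices have two. The hubs hide this difference behind fluctuations of order $\sqrt{qw}$. They succeed when $q^3w$ is small, that is, when $w$ is small compared with $n^{3/2}$.

## 6. Conclusion

With equal source and target windows, matching an $n$-sample test under the window-average null takes $\Theta(n^{3/2})$ pairs in the worst case, for fixed error tolerance and stationary shifts. The cost is unavoidable even for a simple online classifier. We do not know whether the upper bound can be attained with polynomially many calls to the test.

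## References

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

Freedman, D. A remark on the difference between sampling with and without replacement. *JASA*, 1977.

Gaigall, D. Testing hypotheses about mixture distributions using not identically distributed data. arXiv:1602.06383, 2016.

Garg, S., Pabbaraju, C., Shiragur, K., and Valiant, G. Testing with non-identically distributed samples. arXiv:2311.11194, 2023.

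Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 2015.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. A kernel two-sample test. *JMLR*, 2012.

Hagrass, O., Sriperumbudur, B. K., and Li, B. Spectral regularized kernel two-sample tests. arXiv:2212.09201, 2022.

Hoeffding, W. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1956.

Jang, S., Park, S., Lee, I., and Bastani, O. Sequential covariate shift detection using classifier two-sample tests. *ICML*, 2022.

Kim, I., Ramdas, A., Singh, A., and Wasserman, L. Classification accuracy as a proxy for two-sample testing. *Annals of Statistics*, 2021.

Lopez-Paz, D. and Oquab, M. Revisiting classifier two-sample tests. *ICLR*, 2017.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

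Shekhar, S., Kim, I., and Ramdas, A. A permutation-free kernel two-sample test. arXiv:2211.14908, 2022.

## A. Proofs

### A.1. Auxiliary Results

We use two known concentration inequalities.

**(F1)** Let $v$ be a convex combination of $[0,1]$-valued functions of independent variables. Suppose each variable is an argument of functions with total weight at most $\rho$. Then $\mathbb P[|v-\mathbb Ev|\ge t]\le2e^{-2t^2/\rho}$. Indeed, the generalized Hölder inequality of Finner (1992) and Hoeffding's lemma give $\mathbb Ee^{s(v-\mathbb Ev)}\le e^{s^2\rho/8}$. See also Gavinsky et al. (2015).

**(F2)** If $F$ is a convex $\sigma$-Lipschitz function of independent $[0,1]$-valued variables, then $\mathbb P[F>\mathbb EF+t]\le e^{-t^2/(2\sigma^2)}$ (Boucheron et al., 2013, Theorem 6.10).

**Lemma A.1.** *Let $(d_i)_{i\in J'}$ be independent random signed measures of total variation at most $2$, with means $u_i$, and let $s=\sum_iu_i$. Let $\mathcal E=\sum_{i,j\in J'}\mathbb EK(d_i,\tilde d_j)^2$, where $\tilde d$ is an independent copy of $d$. Then $U=U_\gamma(K;J')$ satisfies*
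$$\mathbb EU=\gamma^2\Big(K(s,s)-\sum_iK(u_i,u_i)\Big).$$
*If $s=0$ or $K$ is PSD, then $\operatorname{Var}U\le3\gamma^2\mathcal E+4\gamma^3\sqrt{\mathcal E}\,K(s,s)$.*

*Proof.* The mean is immediate. Write $U$ as a sum over unordered pairs and apply the Hoeffding decomposition. The second-order terms contribute at most $\gamma^2\mathcal E$. The first-order terms contribute at most
$$2\gamma^3\sum_i\mathbb EK(d_i,s-u_i)^2\le4\gamma^3\mathcal E+4\gamma^3\sum_i\mathbb EK(d_i,s)^2,$$
and $4\gamma^3\le2\gamma^2$. If $s=0$, the last sum vanishes. If $K$ is PSD, regard it as an inner product. The operator $\sum_i\mathbb E\,d_i\otimes d_i$ has Hilbert–Schmidt norm $\sqrt{\mathcal E}$, so the last sum is at most $\sqrt{\mathcal E}K(s,s)$. □

For the $d_i$ of Section 3.3, expand $K(d_i,\tilde d_j)$ into four terms. Under the null, this gives
$$\mathcal E\le\tfrac{16}{100}w^2\|K\|^2\le w^2\|K\|^2\quad\text{for every }J'\subseteq[w].\tag{2}$$

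**Lemma A.2.** *Let $\omega_1,\dots,\omega_k,\omega_1',\dots,\omega_k'$ be i.i.d., and let $h$ be symmetric with values in $[0,1]$. Set $\hat h=\sum_{i,j}h(\omega_i,\omega_j')$ and $r(\omega)=k\,\mathbb Eh(\omega,\omega_1')$.*

*(a) If $r\le R$, then $\operatorname{Var}\hat h\le(1+2R)\mathbb E\hat h$.*

*(b) If $b\ge1$ and $\mathbb P[\hat h\le b]\ge\eta$, then $H=\{r>8b/\eta\}$ satisfies*
$$k\,\mathbb P(H)\le\log(2/\eta),\qquad k^2\,\mathbb E[h\mathbf 1_{H^c\times H^c}]\le68b/\eta^2.$$

*Proof.* For (a), identical terms contribute at most $\mathbb E\hat h$ to the variance. Terms sharing one argument contribute at most $2R\,\mathbb E\hat h$.

For (b), given $\omega_i\in H$, row $i$ has mean $r>8b/\eta$ and variance at most $r$. It is therefore at most $b$ with probability at most $4/r\le\eta/2$. Hence $\eta\le e^{-k\mathbb P(H)}+\eta/2$, which is the first claim.

Let $E=k^2\mathbb E[h\mathbf 1_{H^c\times H^c}]$. If $E\ge2b$, apply (a) and Chebyshev's inequality to $h\mathbf 1_{H^c\times H^c}$. This gives $\eta\le4(1+16b/\eta)/E$. In either case, $E\le68b/\eta^2$. □

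### A.2. Proof of Lemma 4.1

**Hybrids.** Let $\mathsf H_k$ be the law of $L$ examples whose first $k$ labels are uniformly random and distinct, and whose other labels are independent and uniform. Then $\mathsf H_1=S^L$, and $\mathsf H_L$ is the law of a random subsample of the window. Since $\mathbb P[\mathrm{Binomial}(4n,1/2)\ge n]\ge1/2$,
$$\mathsf H_L\tilde\psi-\mathsf H_1\tilde\psi\ge\epsilon/2.$$

Fix $k\ge2$. Let $Z$ consist of all positions other than $k-1$ and $k$. Let $W$ be the set of the first $k-2$ labels, and put $w'=w-k+2$. Define
$$P_==\frac1{w'}\sum_{i\notin W}T_i\otimes T_i,\qquad P_{\ne}=\frac1{w'(w'-1)}\sum_{\substack{i,i'\notin W\\ i\ne i'}}T_i\otimes T_{i'}.$$
Under $\mathsf H_{k-1}$, label $k$ repeats an earlier label with probability $(k-1)/w$. By the symmetry of $\tilde\psi$, we may take that label to be label $k-1$. Therefore
$$\mathsf H_{k-1}\tilde\psi-\mathsf H_k\tilde\psi=\frac{k-1}w\,\mathbb E\big[(P_=-P_{\ne})\,\tilde\psi(Z,\cdot,\cdot)\big].$$
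The measures $P_=$ and $P_\ne$ have the same marginals, so we can replace $\tilde\psi(Z,\cdot,\cdot)$ by $D_Z$. Since $L=o(w)$, it follows that
$$|\mathsf H_{k-1}\tilde\psi-\mathsf H_k\tilde\psi|\le\frac{2L}w\,\mathbb E\big[\tau(|D_Z|)+\|D_Z\|\big].\tag{3}$$

**Norms.** For a list $z$ of length $L$, consider the function $A\mapsto\psi(z_A)$ on subsets of $[L]$. Its Fourier coefficient at $\{s,t\}$ is $D_{z\setminus\{s,t\}}(z_s,z_t)$. By Parseval's identity, the squares of these coefficients sum to at most $1$. In particular, $|D_Z|\le1$.

Put $j=L-k+2$. Two new source examples are exchangeable with the $L-k$ independent source examples in $Z$. Hence
$$\mathbb E\|D_Z\|^2\le\binom j2^{-1}\le\frac4{j^2}.$$
Define
$$e_Z=\frac1{w^2}\sum_{\substack{i,i'\notin W\\i\ne i'}}D_Z^2(T_i,T_{i'})\le\min\{\|D_Z\|^2,\;P_\ne D_Z^2\}.$$
The first $k$ positions of $\mathsf H_k$ are exchangeable, so $\mathbb EP_\ne D_Z^2\le4/k^2$. Since $\max(j,k)\ge2n$, we get $\mathbb Ee_Z\le1/n^2$.

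**A good background.** Sum (3) over $k$. The norm terms total $O(n\log n/w)=o(1)$, so $\sum_k\mathbb E\tau(|D_Z|)\ge\epsilon w/(5L)$.

Put $\rho=(L/j)^{2/3}\ge1$. These weights sum over $k$ to at most $3L$. Thus, for some $k$, which we now fix,
$$\mathbb E\tau(|D_Z|)\ge\rho\,\epsilon q/240\ge4\rho q_0,\qquad\mathbb E\|D_Z\|^2\le\rho^3/n^2.$$
Call $(Z,W)$ *good* if
$$\tau(|D_Z|)\ge\rho q_0\big(1+n^2\|D_Z\|^2/\rho^3+n^2e_Z\big).$$
The right side is nonnegative with mean at most $3\rho q_0$, and the left side is at most $1$. Hence $(Z,W)$ is good with probability at least $q_0$.

For a good background, let $a=\lfloor\tau(|D_Z|)/q_0\rfloor$. Then $a\in[n]$ and $\rho\le2a$. Goodness gives
$$\|D_Z\|^2\le\frac{8a^3}{n^2},\qquad e_Z\le\frac{2a}{n^2},\qquad\frac1{w^2}\sum_iD_Z^2(T_i,T_i)\le\frac{\tau(|D_Z|)}w\le\frac{2a}{n^2}.$$
Therefore $|D_Z|/a$ is promising, with $S'=\frac1w\sum_{i\notin W}T_i$.

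**The list.** In one head, the expected number of positions that repeat an earlier label is at most $\binom{2L}2/w\le\sqrt n/20$. With probability at least $1/2$, there are at most $\sqrt n/10$ such positions.

A random tuple of at most $L$ of the $2L$ positions avoids $s\le L/2$ specified positions with probability at least $\prod_{t<s}\frac{L-t}{2L-t}\ge3^{-s}$. Hence, with probability at least $1/3$, one of the $\lceil e^{\sqrt n/2}\rceil$ tuples drawn for our $k$ has distinct labels.

The first such tuple is determined by the algorithm's coins and the equality pattern of the labels. Given these, its labels are uniformly random and distinct. The resulting $(Z,W)$ thus has exactly the law analyzed above.

Each pool therefore succeeds with probability at least $q_0/3$, independently of the others. The number of pools times $q_0$ is $\Omega(\epsilon\Lambda^2)$, so the claim follows for large $\Lambda_0$. □

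### A.3. Proof of Lemma 4.2

For a candidate $K$, let $r(x)=\int K(x,y)^2\,dS(y)$. Since $e^{-t}\le1-t/2$ on $[0,1]$,
$$\mathbb P[x\text{ is kept}]\le e^{C_1-mr(x)/2}.\tag{4}$$

**A promising kernel survives.** Fix a promising $K$ in the list. Both marginals of $\frac1w\sum_iT_i\otimes T_i$ equal $S$, so Markov's inequality gives
$$\mathbb E\,\tau(K-K')\le2(\sup K)\,m\|K\|^2/C_1\le2q/C_1.$$
Choose $C_1$ so that $\tau(K')\ge q_0/2$ with probability at least $1-\eta$.

By (4) and the bound $re^{-mr/2}\le1/m$,
$$\mathbb E\|K'\|^2\le K^2(S',S')+2\int r(x)\,\mathbb P[x\text{ is kept}]\,d(S-S')\le\frac4{n^2}+\frac{8ne^{C_1}}{wm}\le\frac{4+e^{C_1}}{n^2}.$$
Take $C_2=(4+e^{C_1})/\eta$, which exceeds $12$. Then $K'$ is retained with probability at least $1-\eta$.

**All retained kernels have small norm.** Fix any candidate and let $H=\{r>1/n\}$. By (4) and Markov's inequality, the kept part of $H$ has $S$-mass at most $1/n^2$, except with probability $n^2e^{C_1-m/(2n)}$.

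Suppose this mass bound holds and $n^2\|K'\|^2>5C_2$. Then $h=K'^2\mathbf 1_{H^c\times H^c}$ has block sums with mean $E>4C_2$. By Lemma A.2(a), their variance is at most $3E$. Each block therefore has energy at most $2C_2$ with probability at most $12/E\le1/4$.

Retention requires this event in at least half of the blocks. By Hoeffding's inequality, that has probability at most $\exp(-\lfloor m/(2n)\rfloor/8)\le e^{-3\sqrt n}$. A union bound over the list shows that, with probability $1-o(1)$, every retained kernel has squared norm at most $5C_2/n^2$.

**Selection.** Condition on Steps 1–2, and fix a retained $K$ with this norm bound. Averaged over $I$, the statistic $U_{\gamma_1}(K;I)$ has the law of $U_{\theta\gamma_1}(K;[w])$. Lemma A.1 with $s=0$, together with (2), gives
$$\mathbb E\hat\tau(K)=\tau(K)-K(S,S),\qquad\operatorname{Var}\hat\tau(K)\le\frac{15\cdot10^4\,C_2\,q^2}{\theta^2C_3^2}.$$
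Also $K(S,S)\le\|K\|=o(q_0)$. Choose $C_3$ so that $|\hat\tau(K)-\tau(K)|<q_0/8$ with probability at least $4/5$. Then $\mathbb Ev(K)\ge4/5$ if $\tau(K)\ge q_0/2$, and $\mathbb Ev(K)\le1/5$ if $\tau(K)\le q_0/4$.

We can compute $v(K)$ by drawing $B,B'$ in $[w]$ and intersecting them with $I$. Thus, (F1) applies to the independent variables $(d_i,\mathbf 1\{i\in I\})$ with $\rho=2\gamma_1$:
$$\mathbb P\big[|v(K)-\mathbb Ev(K)|\ge1/4\big]\le2\exp\big(-\Lambda\sqrt n/(16C_3)\big).$$
For large $\Lambda_0$, these probabilities sum to $o(1)$ over the list. The trimmed promising kernel then passes, and no kernel with $\tau\le q_0/4$ passes. □

### A.4. Proof of Lemma 4.3

Since $g(y,y')^2<\ell(y)\ell(y')$, we have
$$M(y,y')=\sum_{k\ge0}\frac{g(y,y')^{2k+1}}{(\ell(y)\ell(y'))^{k+1}}.\tag{5}$$
Each term is PSD by the Schur product theorem. Moreover, $M(y,y)=g(y,y)/(1+2g(y,y))\le1/2$, so $|M|\le1/2$.

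**Parts (a) and (b).** Draw $y,y'\sim S$ independently. Let $F$ have rows $\Phi(z_1),\dots,\Phi(z_m),\Phi(y),\Phi(y')$, and let $P=F(\mathrm{Id}+F^\top F)^{-1}F^\top$. Then $0\preceq P\preceq\mathrm{Id}$.

By the Woodbury identity, the last $2\times2$ block of $P$ is $\mathrm{Id}-(\mathrm{Id}+G)^{-1}$, where $G$ is the Gram matrix of $y,y'$ under $g$. Its off-diagonal entry is $M(y,y')$.

The $m+2$ points are exchangeable, and $\sum_{s,t}P_{st}^2\le\operatorname{tr}P\le\|F\|_{\mathrm F}^2$. Hence
$$\mathbb E\|M\|^2\le\frac{(m+2)m\|K\|^2}{(m+2)(m+1)},$$
which proves (a).

For any vector $f$, we also have $\sum_{s\ne t}f_sf_tP_{st}\le\sum_sf_s^2$. By exchangeability again, every bounded function $f$ satisfies
$$\mathbb EM(fS,fS)\le\frac1{m+1}\int f^2\,dS.\tag{6}$$
Let $f_i=dT_i/dS$. These densities are nonnegative and sum to $w$, so $\int(\sum_i\beta_if_i)^2dS\le w|\beta|^2$ by Cauchy–Schwarz. Centering only reduces this integral. Applying (6) to $f=\frac1{10}\sum_i\beta_i(f_i-1)$ proves (b).

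**Part (c).** Let $i_j$ be the label of $\zeta_j$. The variables $K(\delta_{\zeta_j},T_{i_j})$ are i.i.d. in $[0,1]$ with mean $\tau(K)$. Their sum is therefore at least $mq_0/8$ with probability $1-o(1)$.

Let $H=\{y:|\Phi(y)|^2>C_4\}$. A draw from $T_{i_j}$ has marginal law $S$ and is independent of all $\zeta_{j'}$ with $j'\ne j$. Thus, Markov's inequality bounds each of $\mathbb ET_{i_j}(H)$ and $\mathbb P[\Sigma_{jj}>C_4]$ by
$$\frac{m\|K\|^2}{C_4-1}\le\frac{C_2q}{2(C_4-1)}.$$
Choose $C_4$ so that, with probability at least $1-\eta-o(1)$,
$$\sum_j\Big(K(\delta_{\zeta_j},T_{i_j})-T_{i_j}(H)-\mathbf 1\{\Sigma_{jj}>C_4\}\Big)\ge\frac{mq_0}{16}.\tag{7}$$

Let $v_i=\int(\Phi/\ell)\,dT_i$. The first term of (5) and Cauchy–Schwarz give
$$M(T_i,T_i)\ge v_i^\top\Sigma^{-1}v_i\ge(v_i)_j^2/\Sigma_{jj}.$$
Outside $H$, we have $\ell\le1+C_4$. Since $0\le K\le1$,
$$(v_i)_j\ge\frac{K(\delta_{\zeta_j},T_i)-T_i(H)}{1+C_4}.$$
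Hence the $j$th summand of (7) is at most $(1+C_4)\sqrt{C_4\,M(T_{i_j},T_{i_j})}$.

Let $N_i=|\{j:i_j=i\}|$. Since $\mathbb E\sum_iN_i^2\le2m$, we have $\sum_iN_i^2\le2m/\eta$ with probability at least $1-\eta$. Cauchy–Schwarz now gives
$$\sum_iM(T_i,T_i)\ge\frac{\eta\,(mq_0/16)^2}{2m\,C_4(1+C_4)^2}\ge200\,c_0wq^2$$
for a suitable $c_0=c_0(\epsilon)>0$.

Finally, $100\Gamma=\sum_iM(T_i,T_i)-wM(S,S)$. The subtracted term is nonnegative, and its mean is at most $10$ by (6). Since $\Gamma_0=c_0\Lambda^3\sqrt n\to\infty$, the claim follows. □

### A.5. Proof of Lemma 4.4

**Part (a).** We first show that selection barely disturbs the null on $J$. Condition on Steps 1–2, which are independent of $I$. For each retained $K$, define a seminorm on $\mathbb R^w$ by
$$F_K(\beta)^2=\mathbb E\left[\frac{\mathbf 1\{\Gamma\ge\Gamma_0\}}{\Gamma}\left(M\Big(\sum_i\beta_iu_i,\sum_i\beta_iu_i\Big)+\sum_i\beta_i^2M(u_i,u_i)\right)\right].$$
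The expectation is over Step 4 applied to $K$, and the integrand is $0$ when $\Gamma<\Gamma_0$.

Lemma 4.3(b) gives $F_K(\beta)^2\le|\beta|^2/\Gamma_0$. Since $\sum_iu_i=0$, we also have $\mathbb E_IF_K(\mathbf 1_I)^2\le2\theta$. By (F2),
$$\mathbb P\big[F_K(\mathbf 1_I)^2>8\theta\big]\le e^{-\theta\Gamma_0}.$$
For large $\Lambda_0$, a union bound shows that $F_K(\mathbf 1_I)^2\le8\theta$ for all retained kernels with probability $1-o(1)$. In particular, this holds for the selected kernel.

Let $s=\sum_{i\in J}u_i=-\sum_{i\in I}u_i$. Step 4 uses fresh examples, so we can apply Markov's inequality given the selection. Except with probability $32\theta=\eta$, either $\Gamma<\Gamma_0$ or
$$M(s,s)+\sum_{i\in I}M(u_i,u_i)\le\Gamma/4.\tag{8}$$

Given (1), Lemma 4.3(a) and (2) show that each of $w^2\|M\|^2$ and $\hat{\mathcal E}$ exceeds $b$ with probability at most $\eta$. Combine these bounds with Lemmas 4.1, 4.2, and 4.3(c). With probability at least $1-8\eta-o(1)$, a kernel is selected, $\Gamma\ge\Gamma_0$, (8) holds, $w^2\|M\|^2\le b$, and $\hat{\mathcal E}\le b$.

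Now condition on Steps 1–4 and on $I$, and suppose that $\Gamma\ge\Gamma_0$, (8), and $w^2\|M\|^2\le b$ hold. The variables $(d_i)_{i\in J}$ have not been used. For $U=U_{\gamma_2}(M;J)$, Lemma A.1 gives
$$\mathbb EU\le-\tfrac34\gamma_2^2\Gamma,\qquad\operatorname{Var}U\le3\gamma_2^2b+\gamma_2^3\sqrt b\,\Gamma.$$
Let $\kappa=\sqrt b/(\gamma_2\Gamma_0)=O_\epsilon(\Lambda^{-2})$. By Chebyshev's inequality,
$$\mathbb P[U>-\gamma_2^2\Gamma_0/2]\le48\kappa^2+16\kappa,$$
which is at most $\eta$ for large $\Lambda_0$. The total failure probability is at most $9\eta+o(1)\le10\eta$.

**Part (b).** Condition on Steps 1–4 and on $I$. Then $M$ is a fixed PSD kernel, and the $N=|J|$ remaining variables $d_i$ are i.i.d. We may assume $N\ge2$ and $\mathbb P[\hat{\mathcal E}\le b]\ge\eta$, since otherwise the claim is immediate.

Apply Lemma A.2(b) with $h(d,d')=M(d,d')^2/4$ and $k=\lfloor N/2\rfloor\ge N/3$. Let $H$ be the resulting set, and let $d_i^\circ=d_i\mathbf 1\{d_i\notin H\}$.

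Replacing $d_i$ by $d_i^\circ$ changes $U$ only if some $i\in B\cup B'$ has $d_i\in H$. This has probability at most $2\gamma_2N\,\mathbb P(H)\le\eta$.

The variables $d_i^\circ$ are i.i.d., and their $\mathcal E$ is at most $b'=36\cdot68\,b/\eta^2$. Let $\sigma=M(s,s)\ge0$, where $s$ is now the sum of their means. By Lemma A.1, the modified statistic $U^\circ$ has mean $\gamma_2^2(1-1/N)\sigma\ge\gamma_2^2\sigma/2$. Hence
$$\mathbb P[U^\circ\le-\gamma_2^2\Gamma_0/2]\le\frac{3\gamma_2^2b'+4\gamma_2^3\sqrt{b'}\sigma}{\gamma_2^4(\Gamma_0+\sigma)^2/4}\le\frac{12b'}{\gamma_2^2\Gamma_0^2}+\frac{16\sqrt{b'}}{\gamma_2\Gamma_0}.$$
This is $O_\epsilon(\Lambda^{-2})$, so it is at most $\eta$ for large $\Lambda_0$. □

### A.6. Proof of Theorem 4.5

Take $C=\Lambda_0n_0^{3/2}$. Given $w\ge Cn^{3/2}$, let $n'$ be the largest integer with $\Lambda_0n'^{3/2}\le w$. Then $n'\ge\max(n,n_0)$ and $w\le3\Lambda_0n'^{3/2}$. Regard $\phi$ as an $n'$-sample test that ignores its extra inputs, and run Algorithm 1.

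Under the null, condition on $\psi_0$. If $\Delta\le\epsilon$, the alarm probability is at most $\mathbb E_{S^{n'}}\psi_0+\epsilon$. Otherwise, it is at most $10\eta\le\epsilon$ by Lemma 4.4(a). Averaging over $\psi_0$ gives the first inequality. Running out of source examples only suppresses alarms.

Under a stationary shift, the subsample is i.i.d. from $T$. By Lemma 4.4(b), the power is at least $\mathrm{rej}_\phi(S,T)-2\eta-o(1)$, which gives the second inequality. □

### A.7. Proof of Lemma 5.1

If $S=T$, each $\xi_t\in\{-1,0,1\}$ is conditionally symmetric given the past. Stop the martingale $\sum_t\xi_t$ when $\sum_t\xi_t^2$ reaches $3\lambda$. The stopped sum has second moment at most $3\lambda$, and it equals the full sum whenever $\phi$ rejects. Chebyshev's inequality gives the bound $48/\lambda$.

In the shift scenario, the sampled vertices are distinct with probability $1-O(w^2/n^4)=1-o(1)$. Up to this error, we can generate their graph directly, with independent uniform labels in $[w]$ for the source vertices.

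Let $E_1$ count the edges $x_tx_s'$ with $s<t\le n$, and let $E_2$ count the edges $x_t'x_s'$ with $s<t\le n$. Their edge probabilities are $1-(1-p)^3$ and $1-(1-p)^2$, respectively. Since $p=\lambda/n^2$,
$$\mathbb EE_1=\tfrac32\lambda+o(1),\qquad\mathbb EE_2=\lambda+o(1).$$

Disjoint edges are independent. Consider two potential edges of these types that share a vertex. Given the hub status of that vertex, they are independent, and each has probability at most $2p+\mathbf 1\{\text{hub}\}/w$. Both are thus present with probability at most $8p^2+2q/w^2$.

There are $O(n^3)$ such pairs, and $n^3(8p^2+2q/w^2)=o(1)$. Hence each count has variance at most its mean plus $o(1)$. Also, with probability $1-o(1)$, no two counted edges share a vertex. In that case, $\sum_t\xi_t=E_1-E_2$ and $\sum_t\xi_t^2\le E_1+E_2$.

By Chebyshev's inequality, $E_1$ and $E_2$ are within $\lambda/8$ of $3\lambda/2$ and $\lambda$ with probability $1-O(1/\lambda)-o(1)$. Then $\phi$ rejects. □

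### A.8. Proof of Lemma 5.2

As above, up to an error $o(1)$, it suffices to compare the graphs on $2w$ distinct vertices. The source labels are independent and uniform in $[w]$. Target $i$ has label $i$ in the null scenario and label $0$ in the shift scenario. Let $G$ be the graph of label edges among source vertices. It has the same law in both scenarios.

**Decoupling.** In the null scenario, call a source vertex *active* if it has a label edge to the target with its label. The active set $A$ includes each source vertex with probability $q$, independently of the labels and of $G$.

Fix $A$. By symmetry, the law of $G$ is the same for every assignment of distinct labels to $A$. Call this law $\mu_A$.

Consider instead an assignment to $A$ with $k$ equally labeled pairs. We can make it injective by relabeling at most $k$ vertices. Keep all other labels and all edge coins fixed. Then $G$ changes only in two cases:

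- One of the $k$ pairs has an edge. This has probability at most $kq$.
- A relabeled vertex has an edge to an inactive vertex, before or after relabeling. This has probability at most $2kq$.

Hence the conditional law of $G$ is within $3kq$ of $\mu_A$. We have $\mathbb Ek\le q^2w/2$. By the triangle inequality, we can therefore replace the target neighbors of the active vertices by fresh independent uniform targets, at a total variation cost of at most $3q^3w$.

**Records.** The *record* of a source vertex is a pair $(O,B)$. Here $O$ is the set of source vertices to which it sends hub edges. The set $B$ contains the targets to which it sends hub edges or has label edges.

After decoupling, the $w$ records, the graph $G$, and the hub edges sent by targets are mutually independent in both scenarios. Together they determine the observed graph. Only the law of a record differs between the scenarios.

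Write these laws as $(1-q)P_0+qP_1$ for the null and $(1-q)Q_0+qQ_1$ for the shift, according to hub status. Under $P_0$ and $Q_0$, the set $O$ is empty. Under $P_0$, the set $B$ is a uniform singleton with probability $q$ and is empty otherwise. Under $Q_0$, it contains each target independently with probability $q/w$.

Checking $|B|=0$, $|B|=1$, and $|B|\ge2$ separately gives
$$|P_0(\emptyset,B)-Q_0(\emptyset,B)|\le q^2w^{-|B|}.$$
Since $\sum_Bw^{-|B|}\le e$, we get $\mathrm{TV}(P_0,Q_0)\le2q^2$.

The laws $P_1,Q_1$ arise from $P_0,Q_0$ by the same random addition of hub edges, so $\mathrm{TV}(P_1,Q_1)\le2q^2$. Replacing $P_1$ by $Q_1$ in all $w$ null records thus costs at most $2q^3w$.

Under $Q_1$, each target lies in $B$ independently with a probability in $[1/w,2/w]$. For $w\ge4$, this gives
$$Q_1(\emptyset,B)\ge(1-1/w)^{w-1}\,w^{-|B|}\,(1-2/w)^w\ge\frac{w^{-|B|}}{16e}.$$
Consequently,
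$$\chi^2\big((1-q)P_0+qQ_1\,\big\|\,(1-q)Q_0+qQ_1\big)\le\sum_B\frac{q^4w^{-2|B|}}{q\,w^{-|B|}/(16e)}\le16e^2q^3\le120q^3.$$
The $w$-fold products are therefore within total variation distance $(e^{120q^3w}-1)^{1/2}$. Adding the three errors proves the claim. □

### A.9. Proof of Theorem 4.6

We first reduce to $w\in[w_0,2w_0]$. Given a detector with window $w\le w_0$, choose a multiple $w^*$ of $w$ in this range. Split a window of size $w^*$ into $w$ equal groups, and pick one target example uniformly from each group. Run the detector on these and on $w$ of the source examples.

The chosen examples are independent, and the average of their distributions is unchanged. The new detector thus has level $\alpha$ and the same power against stationary shifts. Note that $\mathcal X$ and $\phi$ do not depend on $w$.

By Lemma 5.1, we can choose $\lambda$ so that $\phi$ has i.i.d. level $\epsilon$ and average power at least $1-\epsilon^2/2$ for large $n$. Since $q^3w\le16\lambda^3c^4$, we can then choose $c$ so that the distance in Lemma 5.2 is at most $\epsilon/2$.

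Every realization of the null scenario satisfies the window-average null. Hence the average power of $\hat f$ in the shift scenario is at most $\alpha+\epsilon/2$.

By Markov's inequality, $\mathrm{rej}_\phi(S,T_0)\ge1-\epsilon$ on a set of populations of probability at least $1-\epsilon/2$. If $\alpha+\epsilon\ge1$, any such population proves the claim. Otherwise, suppose $\hat f$ had power greater than $\alpha+\epsilon$ on all of them. Its average power would then exceed $(\alpha+\epsilon)(1-\epsilon/2)\ge\alpha+\epsilon/2$, a contradiction. □

## B. Additional Discussion

### B.1. The Binomial Cutoff

Theorem 4.3 of Jang et al. (2022) states that their detector has level $\alpha$ under the window-average null for any source-target classifier. This fails for classifiers that are updated within the window.

Let $S$ be uniform on $\{0,1\}$. Let $T_i=\delta_0$ in the first half of the window and $T_i=\delta_1$ in the second half, so the null holds. Let the classifier predict "target" exactly when its input equals the previous target example. It classifies all but at most two target examples correctly, and each source example correctly with probability $1/2$. Its accuracy tends to $3/4$, so the false positive rate tends to $1$ as $w\to\infty$.

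### B.2. Time-Varying Shifts

Theorem 4.5 cannot extend to all windows whose average is a detectable shift. Uniformity on $k$ points can be tested at constant distance with $n=O(\sqrt k)$ i.i.d. examples. However, Garg et al. (2023, Claim 1.2) show that a window of $k/2$ non-identical examples is insufficient, even when the source is known. Arbitrary time-varying alternatives can therefore require windows of order $n^2$.
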